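# *One Bit and a Logarithm:* The Price of Binarizing the Reconstruction in 1-bit Compressive Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract—*** **This paper determines how accurately a sparse signal can be estimated from 1-bit measurements when the decoder stores only $b$ bits per entry of a random sensing matrix, on average, encoded in any way. For $m$ measurements of an $s$-sparse signal in $\mathbb R^N$, with $k=s\log(eN/s)$, the optimal error has order $\frac km\big(1+\frac{\log(m/k)}{b}\big)$ in the regimes specified below. Binarizing the reconstruction thus costs exactly one logarithmic factor. The lower bound allows joint encoding of the whole matrix and unlimited computation. In the compressive regime it holds with or without dither. For dithered measurements, the rate is attained by iterating a binary back-projection. In contrast, no decoder beats $\sqrt{k/m}$ when the entries are binarized separately.**

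## 1 Introduction

In 1-bit Compressive Sensing (CS), a sparse signal is estimated from the signs of random projections [2]. When the decoder knows the sensing matrix $\Phi$ exactly, the error can decay like $k/m$, up to logarithmic factors [3]. Iterative thresholding reaches this rate, both without dither [4] and with it [5]. Feuillen, Davies, Vandendorpe and Jacques [1] proposed to binarize the decoder's copy of $\Phi$ as well. Building on [6], they obtained a decay of $m^{-1/2}$ for a projected back-projection (PBP) in which both the data and the matrix are binary.

This leaves open how much accuracy is necessarily lost by a decoder that keeps only $mN$ bits about $\Phi$. Those bits could come from vector quantization, from parity checks across rows and columns, or from a code adapted to the dither. In this paper we determine the loss, up to constants, over all such encodings.

Perturbed and low-precision matrices have also been studied in [7, 8], and regression from dithered binary data in [9, 10]. These works consider prescribed perturbations or quantizers. Arbitrary encodings appear in distributed estimation of correlations and covariances [11, 12], where the error decays like the inverse square root of the bit budget. Noiseless signs allow a faster decay, so a different argument is needed. We know of no earlier lower bound for arbitrary encodings of $\Phi$ in 1-bit CS.

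We establish three results. (*i*) Every scheme that stores $bmN$ bits has error at least of order
$$\epsilon^*:=\frac km\Big(1+\frac{\log(m/k)}{b}\Big).$$
This is our main result (Theorem 1). (*ii*) Entrywise quantization has error at least of order $2^{-b}\sqrt{k/m}$, so changing the decoder cannot improve the exponent of [1] (Theorem 2). (*iii*) The rate $\epsilon^*$ is attainable (Theorem 3 and Corollary 4). For $m\le N$, this gives:

| The decoder stores | Optimal error |
|---|---|
| $\Phi$ exactly | $\asymp k/m$ |
| the best $mN$-bit description of $\Phi$ | $\asymp (k/m)\log(m/k)$ |
| one bit computed from each entry | $\gtrsim\sqrt{k/m}$ |

## 2 System Model & Reconstruction

We work over the reals with the sensing model
$$z=\operatorname{sign}(\Phi x+\xi),\qquad \operatorname{sign}(0)=1.$$
The entries of $\Phi\in\mathbb R^{m\times N}$ are i.i.d. Their law $\gamma$ is symmetric and sub-Gaussian, with unit variance and a bounded density. Some assumption of the last kind is needed, since a Rademacher matrix is its own binarization. Rows are written $\phi_j$ and columns $\Phi_i$. Logarithms are natural, and $C,c>0$ denote constants that depend only on $\gamma$ and vary between occurrences.

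Let $\mathcal K$ be the set of $s$-sparse vectors of norm at most one, where $4\le s\le N$. Put $k=s\log(eN/s)$ and $\Lambda=m/k$. The threshold vector $\xi$ is independent of $\Phi$ and otherwise arbitrary. Two cases are standard:

- The *dithered model*: $\xi$ is uniform on $[-\lambda,\lambda]^m$, for a sufficiently large constant $\lambda=\lambda(\gamma)\ge1$.
- The *undithered model*: $\xi=0$ and $\gamma$ is Gaussian.

A *$b$-bit scheme* computes a description $M=M(\Phi,\xi,R)$ of $\lfloor bmN\rfloor$ bits and later outputs $\hat x=\hat x(M,\xi,R,z)$. Here $R$ is shared randomness, independent of $(\Phi,\xi)$. Neither $R$ nor $\xi$ is charged to the budget. The scheme has *accuracy* $\epsilon$ if
$$\mathbb P(\|\hat x-x\|_2\le\epsilon)\ge 2/3\quad\text{for every unit }x\in\mathcal K .$$
It is *dither-blind* if $M$ does not depend on $\xi$. It is *entrywise* if $M=(q_{ji}(\Phi_{ji}))_{j,i}$, where each map $q_{ji}$ takes at most $2^b$ values and may depend on $(\xi,R)$. The binarization of [1], with its resolution fixed in advance, is entrywise.

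Our reconstruction for the dithered model has parameters $\epsilon>0$ and $u\ge k$. Let $T=\lceil\log_2(1/\epsilon)\rceil$ and, for $0\le i<T$,
$$r_i=2^{-i},\qquad u_i=u+T-i,\qquad n_i=\lceil C_1u_i/r_i\rceil,$$
with $C_1$ a large constant. Only the first $m_0=\sum_i n_i\le Cu/\epsilon$ rows are stored. They are divided into batches $\mathcal B_i$ of sizes $n_i$.

Let $\mu=\mathbb E|\Phi_{11}|$, and let $\nu$ be the largest power of two not exceeding $\mu\epsilon/16$. The stored rows are those of $\tilde\Phi=\nu\lfloor\Phi/\nu\rfloor+\nu/2$. Their leading bits form $\Psi=\operatorname{sign}(\Phi)$, with rows $\psi_j$. Starting from $x^0=0$, we iterate
$$x^{i+1}=\mathsf P\Big(x^i+\frac{\lambda}{\mu n_i}\sum_{j\in\mathcal B_i}\big[z_j-\operatorname{sign}(\langle\tilde\phi_j,x^i\rangle+\xi_j)\big]\psi_j\Big)\tag{1}$$
and output $x^T$. The map $\mathsf P$ is a Euclidean projection onto $\mathcal K$: hard thresholding, followed by rescaling if the norm exceeds one.

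As in [1], the back-projection multiplies a binary matrix by binary vectors. The lower-order bits of $\tilde\Phi$ are read only on the support of $x^i$.

## 3 Lower Bound on Binarized Reconstruction

**Theorem 1.** *Let $N,\Lambda\ge C$ and $b\ge\Lambda^{-1/50}$. No $b$-bit scheme has accuracy $c\epsilon^*$ in either of the following settings:*

- *(A) The thresholds are arbitrary and $\max(1,b)\,m\le N$.*
- *(B) The model is dithered, the scheme is dither-blind, and $m\le e^N$.*

**Theorem 2.** *Let $N,\Lambda\ge C$, with arbitrary thresholds. No entrywise $b$-bit scheme has accuracy $c\,2^{-b}\sqrt{k/m}$.*

The idea behind Theorem 1 is that moving the signal by $\delta$ changes only about $\delta m$ signs. A change is informative mainly when the decoder can locate the corresponding projection to within a power of $\delta$. This costs about $\log(1/\delta)$ bits per entry of the row. The difficulty is to show that dependencies created by the encoder cannot lower that cost.

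### 3.1 Tools and test signals

Write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and $H_2$ for binary entropy. For a random $y\in\mathbb R^m$, let $D(y)$ be the relative entropy of its law with respect to $\gamma^{\otimes m}$. We use three elementary bounds.

First, for probability measures $p,q$, an event $E$ and $K>e$,
$$p\Big(\frac{dp}{dq}>K\Big)\le\frac{D(p\|q)}{\log K-1},\qquad p(E)\le Kq(E)+\frac{D(p\|q)}{\log K-1}.\tag{2}$$
Indeed, $f\log f-f+1$ is nonnegative, and it is at least $f(\log K-1)$ when $f>K$.

Second, let $Z$ be a sign with $\mathbb P(Z=-1\mid w)=F_w$. Since relative entropy is at most the $\chi^2$ divergence, every $G\in(0,1)$ satisfies
$$I(w;Z)\le\frac{\mathbb E(F_w-G)^2}{G(1-G)}.\tag{3}$$

Third, let $w,t$ be independent real variables. Suppose that $\mathbb Ew^2\le C_0$ and that $t$ falls in any interval of length $\delta$ with probability at most $C_0\delta$. Then, for fixed $a$,
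$$H(\operatorname{sign}(a+\delta w-t)\mid t)\le C\delta,\tag{4}$$
where $C$ depends on $C_0$. When $i\delta\le|t-a|<(i+1)\delta$, Chebyshev's inequality bounds the entropy by $H_2(\min\{1/2,C_0/i^2\})$, and these numbers are summable.

We now define the test signals. Let $N_0=\lfloor N/3\rfloor$, $s'=\min(s-3,N_0)$ and $\ell=\lfloor N_0/s'\rfloor$. Choose disjoint $U,V,W\subset[N]$, where $|U|=|V|=N_0$ and $W$ consists of $s'$ blocks of size $\ell$. The random unit vector $h$ has one entry $\pm1/\sqrt{s'}$ in each block, with independent uniform positions and signs.

Two values of $h$ within distance $1/2$ differ in at most $s'/8$ blocks. Hence every ball of radius $1/4$ has probability at most
$$e^{s'H_2(1/8)}(2\ell)^{-7s'/8}\le(2\ell)^{-s'/4}\le e^{-ck}.$$

For $0<\delta\le1$, take
$$x=(a+\delta h)/\rho,\qquad \rho=\|a+\delta h\|_2\in[1,2],$$
where $a$ has one, two or three entries $\pm1$, all in $U\cup V$. Call the event $\|\hat x-x\|_2\le\delta/8$ *success*. On this event, $\rho\hat x_W/\delta$ lies within $1/4$ of $h$. Fano's inequality therefore gives, for an estimate computed from any observation $Z$,
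$$ck\,\mathbb P(\text{success})\le I(h;Z)+\log2.\tag{5}$$
The last term is negligible because $k\ge\log N$ is large.

As a first application, take $a=e_i$ and give the decoder all of $\Phi$. Apply (4) with $w_j=\langle\phi_j,h\rangle$ and $t_j=-\Phi_{ji}-\rho\xi_j$. This yields
$$I(h;z\mid\Phi,\xi,R)\le\sum_jH(z_j\mid t_j)\le C\delta m.$$
By (5), we recover the familiar limit
$$\text{no decoder has accuracy }c/\Lambda\text{, even if it knows }\Phi.\tag{6}$$

### 3.2 Information in the signs of a partly known vector

The next lemma produces the logarithm. The coordinates of $y$ may be arbitrarily dependent.

**Lemma 1.** *Fix $C_0$. Let $\delta$ be sufficiently small, $\kappa=\delta^{1/26}$ and $L=\log(1/\delta)$. Let $y,t,w\in\mathbb R^m$ be independent random vectors with $D(y)<\infty$, and fix $\mathcal J\subset[m]$. Assume that:*

- *(a) $\mathbb Ew_j^2\le C_0$ for every $j$;*
- *(b) every $t_j$ falls in any interval of length $\delta$ with probability at most $C_0\delta$;*
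- *(c) for $j\notin\mathcal J$, the conditional density of $t_j$ given $t_{<j}$ is at most $C_0\kappa^{-4}$.*

*Then $z=\operatorname{sign}(y+\delta w-t)$ satisfies, with $C=C(\gamma,C_0)$,*
$$I(w;z\mid t)\le C\delta\Big(|\mathcal J|+\frac{D(y)}{L}+\delta^{1/30}m\Big).$$

*Proof.* **Step 1: truncation.** Clip each $w_j$ to $[-1/\kappa,1/\kappa]$. By (a) and (b), this changes $z_j$ with probability at most
$$C\delta\,\mathbb E\big[|w_j|\mathbf 1_{|w_j|>1/\kappa}\big]\le C\delta\kappa.$$
The entropy of the original signs given the new ones is thus at most $mH_2(C\delta\kappa)\le Cm\delta\kappa L$. Since $\kappa L\le C\delta^{1/30}$, we may assume $|w_j|\le1/\kappa$.

**Step 2: removing dependence between rows.** Partition $\mathbb R$ into half-open *cells* of length $\eta=\kappa^{16}$. Let $\Gamma_j$ be the cell containing $y_j$. The sign $z_j$ is determined by $(\Gamma_j,t_j,w_j)$ unless $t_j-\delta w_j\in\Gamma_j$. By (b),
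$$H(z\mid\Gamma,t,w)\le C\eta m.$$
Choose a deterministic set $\mathcal T\supseteq\mathcal J$ minimizing
$$H(z\mid\Gamma,y_{\mathcal T},t,w)+(\eta/\kappa)|\mathcal T|,$$
and put $S=(\Gamma,y_{\mathcal T})$. Comparison with $\mathcal J$ and with $\mathcal T\cup\{j\}$ gives
$$|\mathcal T|\le|\mathcal J|+C\kappa m,\qquad I(z;y_j\mid S,t,w)\le\eta/\kappa\quad(j\notin\mathcal T).\tag{7}$$
Since $S$ is independent of $(w,t)$,
$$I(w;z\mid t)\le I(w;z\mid S,t)\le\sum_jI(w;z_j\mid S,t)+\sum_jI(z_{<j};z_j\mid S,t,w).\tag{8}$$
The second inequality uses subadditivity for $H(z\mid S,t)$ and the chain rule for $H(z\mid S,t,w)$.

In the last sum, terms with $j\in\mathcal T$ vanish. For $j\notin\mathcal T$, fix the values of $(S,t,w)$, and let $g_j$ be the resulting mutual information between $z_{<j}$ and $y_j$. It depends only on $(S,t_{<j},w)$. The information between $z_{<j}$ and $z_j$ is at most
$$g_j\mathbf 1\{t_j-\delta w_j\in\Gamma_j\}.$$
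Integrate over $t_j$ using (c), and then use $\mathbb Eg_j\le\eta/\kappa$ from (7). We obtain
$$I(z_{<j};z_j\mid S,t,w)\le C_0\kappa^{-5}\eta^2=C_0\delta\kappa.\tag{9}$$

**Step 3: a single row.** For $j\in\mathcal T$, (4) gives $I(w;z_j\mid S,t)\le C\delta$.

For $j\notin\mathcal T$, fix $S$ and let $p_j$ be the conditional law of $y_j$. Consider the *slots* $\Delta_i=[i\delta/\kappa,(i+1)\delta/\kappa)$. Let $E_j$ be the union of those with $p_j(\Delta_i)>\kappa^4$. Reveal whether $y_j\in E_j$, and reveal $y_j$ itself in that case. This additional variable is independent of $(w,t)$, so conditioning on it can only increase the information about $w$. By (4), the case $y_j\in E_j$ contributes at most $C\delta\,p_j(E_j)$.

For the other case, set
$$\pi_i=p_j(\Delta_i\setminus E_j)\le\kappa^4,\qquad \omega_i=\pi_{i-1}+\pi_i+\pi_{i+1},$$
$$A_i^-=\sum_{l\le i+1}\pi_l,\qquad A_i^+=\sum_{l\ge i-1}\pi_l.$$
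When $t_j\in\Delta_i$, the sign can depend on $w$ only if $y_j\in\Delta_{i-1}\cup\Delta_i\cup\Delta_{i+1}$. For every $w$, the probability of $\{y_j\notin E_j,\ z_j=\pm1\}$ is therefore within $\omega_i/2$ of $A_i^\pm-\omega_i/2$, which is at least $A_i^\pm/2$.

Apply (3) conditionally on $y_j\notin E_j$, with these reference masses normalized, and multiply by the probability of that event. The contribution is at most
$$\frac{\omega_i^2}{2}\Big(\frac1{A_i^-}+\frac1{A_i^+}\Big),$$
read as zero if $\omega_i=0$.

In $\sum_i\omega_i^2/A_i^-$, the terms with $A_i^-\le\kappa^2$ are each at most $\omega_i$ and total at most $3\kappa^2$. The others total at most $3\kappa^2\sum_i\omega_i\le9\kappa^2$. The same holds for $A_i^+$. Since $\mathbb P(t_j\in\Delta_i)\le C\delta/\kappa$, averaging over $t$ and $S$ yields
$$I(w;z_j\mid S,t)\le C\delta\big(\mathbb P(y_j\in E_j)+\kappa\big).\tag{10}$$

**Step 4: the cost of localization.** Let $q_j=\gamma(\cdot\mid\Gamma_j)$. Under $\gamma^{\otimes m}$, the coordinates outside $\mathcal T$ are independent given $S$, with laws $q_j$. The chain rule and superadditivity of relative entropy with respect to a product measure give
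$$\sum_{j\notin\mathcal T}\mathbb E\,D(p_j\|q_j)\le D(y),\qquad \sum_jD(\operatorname{law}(y_j)\|\gamma)\le D(y).$$

Call a cell *thin* if its $\gamma$-mass is less than $\eta\kappa^3$. Use Chebyshev's inequality outside $[-1/\kappa,1/\kappa]$ and count the cells meeting that interval. The thin cells have total mass at most
$$\kappa^2+\Big(\frac2{\kappa\eta}+2\Big)\eta\kappa^3\le5\kappa^2.$$
The set $E_j$ has length at most $\kappa^{-4}\delta/\kappa=\kappa^{21}$. Thus $q_j(E_j)\le C\kappa^2$ whenever $\Gamma_j$ is not thin.

Apply (2) with $K=1/\kappa$ twice: to the union of the thin cells, and conditionally to $E_j$ when $\Gamma_j$ is not thin. This gives
$$\sum_{j\notin\mathcal T}\mathbb P(y_j\in E_j)\le C\big(\kappa m+D(y)/L\big).$$
Together with (7)–(10), this proves the lemma. ∎

### 3.3 Using a column as a dither

In setting (A), the encoder knows $\xi$, which may be zero. We obtain hypothesis (c) from what the decoder does not know about another column. The next lemma is in the spirit of block decompositions of weak random sources [13].

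**Lemma 2.** *Let $t\in\mathbb R^m$ satisfy $D(t)<\infty$, and let $0<\kappa\le1/e$. There is a set $\mathcal J=\mathcal J(t)\subset[m]$ with*
$$\mathbb E|\mathcal J|\le\frac{2(D(t)+\kappa m)}{\log(1/\kappa)}$$
*such that, for $j\notin\mathcal J$, the law of $t_j$ given $(\mathcal J,t_{<j})$ has density at most $2\kappa^{-4}$ with respect to $\gamma$.*

*Proof.* Define the indicators $\chi_j$ of $\mathcal J$ backwards, for $j=m,\dots,1$. Let $f_j$ be the density, relative to $\gamma$, of $t_j$ given $(t_{<j},\chi_{>j})$. Set $\chi_j=1$ if $f_j(t_j)>\kappa^{-4}$, or if that event has conditional probability greater than $1/2$.

Conditioning further on $\chi_j=0$ gives a density at most $2\kappa^{-4}$. By construction, $\chi_{<j}$ is a function of $(t_{<j},\chi_{\ge j})$. Conditioning on it changes nothing, which proves the density claim.

Let $\pi_j=\mathbb P(\chi_j=1)$. Then $\pi_j\le2\,\mathbb P(f_j(t_j)>\kappa^{-4})$. By (2), convexity and the chain rule,
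$$\big(4\log(1/\kappa)-1\big)\,\mathbb E|\mathcal J|\le2\sum_j\mathbb E\,D\big(\operatorname{law}(t_j\mid t_{<j},\chi)\,\|\,\gamma\big)=2D(t)+2H(\chi).$$
Finally, $H_2(\pi)\le\pi\log(1/\kappa)+\kappa$, so $H(\chi)\le\mathbb E|\mathcal J|\log(1/\kappa)+\kappa m$. Rearranging completes the proof. ∎

We also need two columns that remain nearly independent given the description. This is the pinning argument of Montanari [14] and Raghavendra and Tan [15], which also underlies Step 2 above.

**Lemma 3.** *Suppose $I(\sigma_0;\Phi_U)\le B$. There are distinct $i,i'\in U$ and a set $U'\subset U\setminus\{i,i'\}$ such that $\sigma=(\sigma_0,\Phi_{U'})$ satisfies*
$$I(\sigma;\Phi_i)+I(\sigma;\Phi_{i'})\le CB/N,\qquad I(\Phi_i;\Phi_{i'}\mid\sigma)\le CB/N^2.$$

*Proof.* Let $i_1,\dots,i_{N_0}$ be a uniformly random ordering of $U$. Put $\sigma_r=(\sigma_0,\Phi_{i_1},\dots,\Phi_{i_r})$, and let $d_r$ be the average over orderings of $I(\sigma_r;\Phi_{i_{r+1}})$. Independence of the columns and the chain rule give
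$$\sum_{r<N_0}d_r\le B,\qquad d_{r+1}-d_r=\mathbb E\,I(\Phi_{i_{r+1}};\Phi_{i_{r+2}}\mid\sigma_r)\ge0.$$
Hence $d_{\lfloor N_0/2\rfloor}\le CB/N$, and some $r<\lfloor N_0/2\rfloor$ has $d_{r+1}-d_r\le CB/N^2$. Markov's inequality supplies an ordering for which both claims hold with $i=i_{r+1}$ and $i'=i_{r+2}$. ∎

### 3.4 Proof of Theorem 1

Set
$$\delta=\frac{c_1\log\Lambda}{b\Lambda},$$
where $c_1\le1$ will be chosen last. If $\delta<1/\Lambda$, the theorem follows from (6). Otherwise $\epsilon^*\le(1+1/c_1)\delta$, and it suffices to exclude accuracy $\delta/8$. Assume that a scheme has this accuracy. For large $\Lambda$, we have $\delta\le\Lambda^{-3/4}$, whence
$$L\ge\tfrac34\log\Lambda,\qquad \delta^{1/30}\le\Lambda^{-1/40}\le b/\log\Lambda.\tag{11}$$

*Setting (A).* Put $\sigma_0=(M,\xi,R,\Phi_{U^c})$. Then $I(\sigma_0;\Phi_U)\le bmN$. Take $i,i',\sigma$ from Lemma 3, and let $a=e_i-e_{i'}-e_l$, with $l$ uniform in $V$ and independent of everything else. The measurements are
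$$z=\operatorname{sign}(y+\delta w-t),\qquad y=\Phi_i,\quad w=\Phi h,\quad t=\Phi_{i'}+\Phi_l-\rho\xi.$$

Let $\mathcal G$ be the event, determined by $\sigma$, that every row $j$ satisfies:

1. $|W|^{-1}\sum_{v\in W}\Phi_{jv}^2\le C_0$.
2. Every interval of length $\delta$ contains at most $C_0N_0\delta$ of the entries $\Phi_{jv}$, $v\in V$.

For a large constant $C_0$, we have $\mathbb P(\mathcal G)\ge5/6$. Indeed, $|W|\ge cN$, so Bernstein's inequality bounds the failure probability of the first condition by $me^{-2N}$.

For the second, let $\tau=C_0N_0\delta/2$. Since $\delta\ge k/m$ and $m\le N$, we have $\tau\ge(C_0/8)\log N$. An interval $Q$ of the grid of spacing $\delta$ contains at least $\tau$ of these entries with probability at most
$$\big(eN_0\gamma(Q)/\tau\big)^\tau\le\delta^{-1}\gamma(Q)e^{-\tau}.$$
The sum over $Q$ and $j$ is at most $N^2e^{-\tau}$. Every interval of length $\delta$ is covered by two grid intervals, so the claim follows.

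Let $\mathbb P'$ be the law obtained by making $\Phi_i$ and $\Phi_{i'}$ independent given $\sigma$, with the same conditional marginals. The pair $(l,h)$ remains independent of these variables, and $z,\hat x$ are given by the same formulas. Lemma 3 gives
$$D(\mathbb P\|\mathbb P')\le Cbm/N\le C.$$
Since $\mathbb P(\mathcal G\cap\text{success})\ge1/2$, (2) implies
$$\mathbb P'(\mathcal G\cap\text{success})\ge c.\tag{12}$$

Work under $\mathbb P'$ and fix a value of $\sigma$ for which $\mathcal G$ holds. Apply Lemma 2 to the conditional law of $\Phi_{i'}$, with $\kappa=\delta^{1/26}$, and condition on the resulting $\mathcal J$. The vectors $y,t,w$ are then independent, and conditioning on $\mathcal J$ does not alter the law of $y$.

The hypotheses of Lemma 1 hold, after enlarging $C_0$. The first condition of $\mathcal G$ gives (a). The second, together with the randomness of $l$, gives (b). Lemma 2 gives (c) conditionally on $l$, and averaging over $l$ preserves a density bound.

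Since $h$ is independent of $(\mathcal J,t)$ and affects $z$ only through $w$, we have $I(h;z)\le I(w;z\mid\mathcal J,t)$. Apply (5) and Lemma 1, and average over $\mathcal J$ and $\sigma$. The conditional relative entropies of $\Phi_i$ and $\Phi_{i'}$ average to $I(\sigma;\Phi_i)$ and $I(\sigma;\Phi_{i'})$, both at most $Cbm$. With Lemma 2, (11) and (12), we obtain
$$ck\le\log2+C\delta m\Big(\frac bL+\delta^{1/30}\Big)\le\log2+Cc_1k.\tag{13}$$
The constants do not depend on $c_1$. Taking $c_1$ small gives a contradiction.

*Setting (B).* Put $\sigma=(M,R,\Phi_{U^c})$, so that $\xi$ is independent of $(\sigma,\Phi)$. By independence of the columns, some $i\in U$ has $I(\sigma;\Phi_i)\le Cbm$. Take $a=e_i$, $y=\Phi_i$, $w=\Phi h$ and $t=-\rho\xi$.

Keep only the first condition in $\mathcal G$. It fails with probability at most $me^{-2N}\le1/6$. Given $\sigma$ in $\mathcal G$, Lemma 1 applies with $\mathcal J=\varnothing$. Inequality (5), for the observation $(z,\xi)$, again yields (13). ∎

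### 3.5 Proof of Theorem 2

Take $a=e_i+e_{i'}$ with distinct $i,i'\in U$, and reveal $\sigma=(M,\xi,R,\Phi_W)$. Given $\sigma$, the entries of $\Phi_i$ and $\Phi_{i'}$ are independent. Hence $I(h;z\mid\sigma)\le\sum_jI(h;z_j\mid\sigma)$.

Fix a row $j$. Its two entries have conditional densities $p\le K$ and $p'\le K'$, where each bound is $C$ divided by the $\gamma$-mass of the observed quantization cell. The reciprocal of that mass has mean at most $2^b$. Thus
$$\mathbb E[KK'\mid\xi,R,\Phi_W]\le C4^b.$$

Let $f$ and $F$ be the conditional density and distribution function of the sum of the two entries. Squaring the convolution formula gives
$$f(\tau)^2\le2KK'\iint_{v<v'}p(v)\,p'(\tau-v')\,dv\,dv'=2KK'F(\tau).$$
The same bound holds with $1-F$. Therefore $\sqrt F$ and $\sqrt{1-F}$ are $\sqrt{KK'}$-Lipschitz.

Put $\theta=\delta\sqrt{KK'}$, $w_j=\langle\phi_j,h\rangle$ and $F_0=F(-\rho\xi_j)$. By symmetry, assume $F_0\le1/2$. If $\theta\le1/2$, take $G=F_0+\theta^2\le3/4$. Then
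$$|F(-\rho\xi_j-\delta w_j)-G|\le\theta\sqrt G\,(1+|w_j|)^2.$$
By (3), the information in $z_j$ is at most $4\theta^2\,\mathbb E_h(1+|w_j|)^4$. This also holds when $\theta>1/2$, since the information is at most $\log2$.

Averaging and using $\mathbb Ew_j^4\le C$ gives $I(h;z\mid\sigma)\le C4^b\delta^2m$. With $\delta=c\,2^{-b}\Lambda^{-1/2}$, (5) excludes accuracy $\delta/8$. ∎

## 4 Bound on Iterated Quantized PBP

Iteration (1) is a variant of binary iterative hard thresholding [3]. Its analysis follows the approximate invertibility method of [4, 5], here with a rounded forward matrix and a binary backward matrix.

**Theorem 3.** *In the dithered model, let $\epsilon\le c$, $u\ge k$ and $m\ge m_0$. The scheme (1) needs at most $CNu\,\epsilon^{-1}\log(1/\epsilon)$ stored bits. For each $x\in\mathcal K$, it achieves $\|x^T-x\|_2\le\epsilon$ with probability at least $1-2e^{-u}$. If $u\ge C(k+s\log(1/\epsilon))$, it does so simultaneously for all $x\in\mathcal K$ with probability at least $1-Ce^{-u/2}$.*

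*Proof.* **Storage.** Encode each stored entry by its sign, its integer part in unary, and $\log_2(1/\nu)$ fractional bits. The absolute values of the entries sum to at most $2Nm_0$, except with probability $e^{-cNm_0}\le e^{-u}$. On this event the stated budget suffices. Otherwise, store an arbitrary string.

**One step.** Consider a batch, and write $n,r,u$ for $n_i,r_i,u_i$. Note that $r\ge\epsilon$. Define
$$g(x,v)=\frac{\lambda}{\mu n}\sum_j\big[\operatorname{sign}(\langle\phi_j,x\rangle+\xi_j)-\operatorname{sign}(\langle\tilde\phi_j,v\rangle+\xi_j)\big]\psi_j,$$
and let $\|a\|_{(2s)}=\max_{|\mathcal S|\le2s}\|a_{\mathcal S}\|_2$. We claim that fixed $x,v\in\mathcal K$ with $\|x-v\|_2\le2r$ satisfy
$$\|g(x,v)-(x-v)\|_{(2s)}\le r/8\tag{14}$$
with probability at least $1-e^{-u}$.

Let $\mathsf C$ denote clipping to $[-\lambda,\lambda]$, so that $\lambda\,\mathbb E_{\xi_j}\operatorname{sign}(a+\xi_j)=\mathsf C(a)$. Since $\mathbb E\psi\phi^\top=\mu\,\mathrm{Id}$,
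$$\mathbb Eg-(x-v)=\mu^{-1}\mathbb E[Y\psi],\qquad Y=\mathsf C(\langle\phi,x\rangle)-\mathsf C(\langle\tilde\phi,v\rangle)-\langle\phi,x-v\rangle.$$
Moreover,
$$|Y|\le|\langle\tilde\phi-\phi,v\rangle|+|\langle\phi,x-v\rangle|\,\mathbf 1\{\max(|\langle\phi,x\rangle|,|\langle\phi,v\rangle|)>\lambda\}.$$
The rounding errors are independent, centered by symmetry, and bounded by $\nu/2$. Hence $\|Y\|_{L^2}\le\nu/2+Cre^{-c\lambda^2}$, with constants independent of $\lambda$. As $\mathbb E\psi\psi^\top=\mathrm{Id}$, the bias has norm at most $\|Y\|_{L^2}/\mu\le r/16$ for large $\lambda$.

Fix a unit vector $a$, and let $X_j$ be the inner product of $a$ with the $j$th summand, without the prefactor. Given $\phi_j$, the two signs differ with probability at most
$$|\langle\phi_j,x\rangle-\langle\tilde\phi_j,v\rangle|/(2\lambda),$$
whose $L^2$ norm is at most $Cr$. The Cauchy–Schwarz and Khintchine inequalities give $\mathbb E|X_j|^p\le rC^pp!$ for integers $p\ge2$. Bernstein's inequality and a $1/2$-net on each support, with $e^{Ck}$ points in all, yield
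$$\|g-\mathbb Eg\|_{(2s)}\le C\big(\sqrt{ru/n}+u/n\big)\le r/16$$
with probability at least $1-e^{-u}$, provided $C_1$ is large. This proves (14).

For $x\in\mathcal K$ and any $a$, expanding $\|\mathsf P(a)-a\|_2^2\le\|x-a\|_2^2$ gives
$$\|\mathsf P(a)-x\|_2\le2\|a-x\|_{(2s)}.\tag{15}$$
The batch $\mathcal B_i$ is independent of $x^i$. Thus (14) and (15) give $\|x^i-x\|_2\le2^{-i}$ by induction. The failure probabilities $e^{-u_i}$ sum to at most $e^{-u}$, where $u$ is again the original parameter.

**Uniformity.** Return to the notation $n,r,u$ for one batch. Let $\mathcal N\subset\mathcal K$ be an $\epsilon^5$-net with
$$\log|\mathcal N|\le k+s\log(3\epsilon^{-5})\le u/4.$$
Put $q=\lceil u/\log(1/\epsilon)\rceil$. For $\epsilon$ small relative to $1/C_1$, we have $en/q\le\epsilon^{-2}$. With probability at least $1-Ce^{-u/2}$, the following hold on the batch:

1. Inequality (14) holds for all pairs in $\mathcal N$ at distance at most $2r$.
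2. For $x'\in\mathcal N$ and $A\in\{\Phi,\tilde\Phi\}$, fewer than $q$ entries of $Ax'+\xi$ have magnitude at most $\epsilon^3$.
3. Submatrices of $\Phi$ and $\tilde\Phi$ with at most $2s$ columns have norm at most $C\sqrt n$. Submatrices of $\Psi$ with at most $4q$ rows and $2s$ columns have norm at most $C\sqrt u$.

Each instance of the second statement fails with probability at most $(en\epsilon^3/q)^q\le e^{-u}$.

For the third, a $d\times d'$ matrix with independent centered sub-Gaussian entries has norm at most $C(\sqrt d+\sqrt{d'}+\tau)$ with probability at least $1-2e^{-\tau^2}$ [16, Thm. 4.4.5]. There are at most $e^{Ck}$ relevant column sets and $\epsilon^{-8q}\le e^{16u}$ row sets. A union bound gives the statement, with $C$ independent of $C_1$.

Now let $x,v\in\mathcal K$ satisfy $\|x-v\|_2\le r$, and take nearest net points $x',v'$. Replacing either vector by its net point changes at most
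$$q+Cn\epsilon^{10}/\epsilon^6\le2q$$
signs. Consequently,
$$\|g(x,v)-g(x',v')\|_{(2s)}\le C\sqrt{uq}/n\le r/16$$
for large $C_1$. Since $2\epsilon^5\le r/16$, (14) holds for all such $x,v$ with $r/4$ in place of $r/8$. By (15), the error bound still halves at each step. A union bound over the batches finishes the proof. ∎

**Corollary 4.** *Let $N,\Lambda\ge C$ and $b\ge\Lambda^{-1/50}$. In the dithered model, a polynomial-time, dither-blind $b$-bit scheme has accuracy $C\epsilon^*$. If $m\le N$, this accuracy is attainable uniformly over $\mathcal K$, and it is also attainable for each fixed signal in the undithered model.*

*Proof.* Apply Theorem 3 with $u=k$ and $\epsilon$ a large constant multiple of $\epsilon^*$. Then $1/\Lambda\le\epsilon\le c$, $m_0\le m$, and the storage is at most $CNk\epsilon^{-1}\log\Lambda\le bmN$. If $m\le N$, then $s\log(1/\epsilon)\le k$, so $u=Ck$ gives the uniform guarantee.

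For the undithered model, we use Hamming distance minimization as in [3, 5], without a claim of efficiency. Store $m_0=\lceil Ck/\epsilon\rceil$ rows, rounded with the largest power of two $\nu\le(\epsilon/80)^{3/2}$. The same storage estimate applies.

Take an $\epsilon/20$-net of the unit vectors in $\mathcal K$, with at most $e^{Ck}$ points. Output the net point $v$ for which $\operatorname{sign}(\tilde\Phi v)$ disagrees least with $z$ on the stored rows. By Chebyshev's inequality with $\tau=\nu^{2/3}$, rounding changes a given sign with probability at most
$$\tau+\nu^2/(4\tau^2)\le\epsilon/40.$$
Without rounding, the disagreement probability is $\angle(x,v)/\pi$. It lies between $\|x-v\|_2/\pi$ and $\|x-v\|_2/2$.

The nearest net point therefore has disagreement probability at most $\epsilon/20$. Every net point farther than $\epsilon$ has disagreement probability at least $\epsilon/4$. Chernoff's inequality and a union bound separate their counts at $m_0\epsilon/8$, with probability at least $1-e^{-k}$. ∎

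## 5 Conclusion

In the settings of Theorem 1, the optimal error with $b$ stored bits per entry is $\Theta(\epsilon^*)$ for the dithered and undithered models. One bit per entry, on average, loses a factor $\log(m/k)$ against exact knowledge of the matrix. Removing that loss requires order $\log(m/k)$ bits per entry. An optimal use of a smaller budget is to store fewer rows at higher precision, and no joint encoding improves on this by more than a constant factor. With dither, the back-projection itself can remain binary.

The constants are not optimized, and we make no claim about performance at small dimensions. The lower bound leaves open budgets below $\Lambda^{-1/50}$ bits per entry, and encoders that know the thresholds when $\max(1,b)\,m>N$. It does not apply to partial Fourier matrices, which already have short exact descriptions.
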